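# TREE-DEPTH AND THE GRADIENT COUNT OF BARRIER FUNCTIONS FOR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many component gradients are needed, in the worst case, to form the exact gradient of a continuously differentiable barrier function that is computed from function values. When the max-parameter ranges over a finite connected mesh and the function being maximized has a single peak, the best possible number is the tree-depth of the mesh. For $N$ points of an interval this is $\lceil\log_2(N+1)\rceil$, whereas the ε-active barrier function of Higgins and Polak can need all $N$.

For functions on $[0,1]$ with a given Lipschitz constant and at most $r$ peaks, we construct an ε-active barrier function which needs no quadrature, and at most $(r+o(1))\log_2(1/s)$ gradients as the slack $s$ tends to zero. No barrier function with ε proportional to $s$ has a smaller leading constant. All accumulation points of the resulting method of centers are stationary.

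## KEY WORDS

Barrier function methods, semi-infinite minimax problems, active set methods, smoothing, lower bounds, tree-depth.

## 1. INTRODUCTION

Barrier function methods replace a minimax problem by a sequence of differentiable problems, and so dispense with quadratic programming subroutines. They pay for this in gradient evaluations. To see why, consider the problem

$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{t\in[0,1]}\phi(x,t). \tag{1.1}$$

The method of centers of Polak, Higgins and Mayne [Pol.1] approximately minimizes, for a sequence of values of $\alpha$, the barrier function

$$p(x,\alpha)\triangleq\int_{[0,1]}\frac{dt}{\tau(\alpha-\phi(x,t))}, \tag{1.2}$$

with $\tau(z)=z$. Its gradient involves $\nabla_x\phi(x,t)$ for every $t$. Higgins and Polak [Hig.1] made $\tau(\cdot)$ constant on $[\varepsilon,\infty)$, so that only ε-active gradients appear, and they tied ε to the *slack* $s\triangleq\alpha-\psi(x)$. However, the ε-active set has positive measure. When (1.2) is discretized on $N$ points, all $N$ gradients may still be needed, even if $\phi(x,\cdot)$ has a single peak.

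Later active set smoothing methods [Pol.2, Don.1] and sparse substitutes for the softmax map [Mar.1, Epa.1] also select functions by their distance from the maximum. They too select all $N$ when the values are nearly equal. At the other extreme, the methods in [Gon.1, Zho.1] rely mainly on gradients at local maximizers, but they work with the nondifferentiable function $\psi(\cdot)$ and solve quadratic programs. The lower bounds in [Epa.1, Sam.1] for smooth approximations of the maximum concern curvature, rather than the number of gradients.

In this paper we ask how far the reduction begun in [Hig.1] can be carried. We admit every barrier function of the form $p(x,\alpha)=P(\alpha-\phi(x,\cdot))$ with $P$ continuously differentiable. It need not be an integral, or convex, or monotone. We count the gradients needed to form $\nabla_xp(x,\alpha)$ exactly at one point, and we prove the following.

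(i) On a finite connected mesh, the smallest worst-case count over single-peaked functions $\phi(x,\cdot)$ equals the tree-depth of the mesh (Theorem 4.3). For 1023 points of an interval, for example, it is 10. For $N$ points of an interval and at most $r\le N$ peaks, it lies between $r\log_2(N/r)$ and $r\log_2(N/r)+2r$.

(ii) On a grid in $[0,1]^k$ with $N$ points per side and fixed $k\ge2$, it is of order $N^{k-1}$ for a single peak (Corollary 4.4). Thus no choice of barrier function can remove the difficulty with $k>1$ anticipated in [Hig.1].

(iii) On $[0,1]$, under the hypothesis of [Hig.1], there is a quadrature-free barrier function with ε proportional to $s$ for which the convergence theorem of [Hig.1] remains true (Theorem 3.1). For a given Lipschitz constant and at most $r$ peaks, its count is at most $(r+o(1))\log_2(1/s)$ (Theorem 2.2). The constant $r$ is optimal among barrier functions with ε proportional to $s$ (Theorem 4.5).

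(iv) On $N$ points of an interval, the upper bounds in (i) are also attained by a convex approximation of the maximum whose curvature, for a given error, is optimal up to a constant factor (Theorem 5.1).

The combinatorial ingredients are known. Tree-depth [Nes.1] is the quantity behind nested dissection [Geo.1]. Even and Smorodinsky [Eve.1] showed that it is the optimal competitive ratio for hitting connected sets online, and a related separation game governs the search for a local optimum on a graph [Lle.1]. Our lower bound uses nested connected sets as they do. In those problems, however, a point once chosen stays chosen, while a barrier function has no memory. The new step, Lemma 4.2, shows that a gradient field can be forced to retain its earlier choices. Our use of an implicit equation with decreasing thresholds is borrowed from the construction of smooth norms (see [Haj.1]).

Section 2 describes the new barrier function and the algorithm, and Section 3 proves convergence. Section 4 contains the lower bounds, Section 5 treats conditioning, and Section 6 concludes.

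## 2. THE ALGORITHM

Let $T$ be either $[0,1]$ or a *mesh*, by which we mean the vertex set of a finite connected graph. A subset of a mesh is connected if it induces a connected subgraph. We regard $N$ points of an interval as a path. The problem is

$$\mathbf{MMP}:\quad\min_{x\in\mathbb R^n}\psi(x),\qquad\psi(x)\triangleq\max_{t\in T}\phi(x,t). \tag{2.1}$$

**Assumption 2.1:** The functions $\phi(\cdot,\cdot)$ and $\nabla_x\phi(\cdot,\cdot)$ are continuous. If $T=[0,1]$, then $\phi(x,\cdot)$ is Lipschitz continuous, uniformly for $x$ in compact sets. ■

A *profile* is a function $\omega:T\to(0,\infty)$, required to be Lipschitz continuous when $T=[0,1]$. Its slack is $s(\omega)\triangleq\min_t\omega(t)$. Each pair $(x,\alpha)$ with $\psi(x)<\alpha$ has the profile $\alpha-\phi(x,\cdot)$.

**Definition 2.1:** A *hill* of $\omega$ is a connected component of a nonempty set $\{t\mid\omega(t)\le c\}$, for any $c$. The profile has *at most $r$ peaks* if no $r+1$ of its hills are pairwise disjoint. ■

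Hills are the components of the ε-active sets $\{t\mid\phi(x,t)\ge\psi(x)-\varepsilon\}$. The profile has at most $r$ peaks if $\phi(x,\cdot)$ has at most $r$ local maximizers. It has a single peak exactly when all its ε-active sets are connected.

**Definition 2.2:** A *barrier* is a real function $P$ on the set of profiles with the following two properties on the profiles of each finite dimensional space of functions: it is continuously differentiable, and $P(\omega_i)\to\infty$ for every bounded sequence with $s(\omega_i)\to0$.

A set $S\subset T$ is a *carrier* at $\omega$ if the directional derivative $P'(\omega)h$ is zero for every (Lipschitz) $h$ that vanishes on $S$. The *gradient count* $\mathrm{gc}(P,\omega)$ is the least cardinality of a carrier. For $\kappa>1$, the barrier is *κ-active* if $\{t\mid\omega(t)\le\kappa s(\omega)\}$ is a carrier at every $\omega$. ■

If $\phi(x,t)=a(t)+\langle b(t),x\rangle$, the components of $\nabla_xp(x,\alpha)$ are $-P'(\omega)b^i$. Hence the gradients at the points of $S$ determine $\nabla_xp(x,\alpha)$ for all such problems precisely when $S$ is a carrier. On a mesh, $\mathrm{gc}(P,\omega)$ is the number of nonzero partial derivatives $\partial_tP(\omega)$. A κ-active barrier uses only ε-active gradients, with $\varepsilon=(\kappa-1)s$.

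Each member of the family in [Hig.1] is a barrier. Its discretization $\sum_t1/\tau_\varepsilon(\omega(t))$ on $N$ points has count $N$ at every profile whose values are all sufficiently small.

To do better, we give the points of $T$ different priorities. The *tree-depth* of a connected subset $C$ of a mesh is defined by

$$\mathrm{td}(C)\triangleq1+\min_{v\in C}\ \max\{\mathrm{td}(C')\mid C'\text{ is a component of }C\setminus\{v\}\}, \tag{2.2}$$

where an empty maximum is zero. For a path with $N$ points, a middle point attains the minimum, and the tree-depth is $\lceil\log_2(N+1)\rceil$.

We now define *nodes* $t\in T$ and their *levels* $\ell(t)$. On a mesh every point is a node. A point attaining the minimum in (2.2) for $C=T$ receives level 1. In each remaining component, a point attaining the minimum receives level 2, and so on. This uses $\mathrm{td}(T)$ levels. On paths we always choose middle points. On $[0,1]$, the nodes of level $j\ge1$ are the odd multiples of $2^{-j}$. In both cases:

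**(R)** *A connected set containing two nodes of the same level contains a node of smaller level.*

On $[0,1]$ this is clear. On a mesh it follows by induction, since a connected set either contains the unique node of level 1 or lies in one component of its complement.

Fix $\kappa>1$, write $z_+\triangleq\max\{z,0\}$, and for $j\ge1$ let

$$\kappa_j\triangleq1+\frac{\kappa-1}{j},\qquad\beta_j(z)\triangleq\left[\frac{(\kappa_j-z)_+}{\kappa_j-\kappa_{j+1}}\right]^3. \tag{2.3}$$

Each $\beta_j(\cdot)$ is convex, non-increasing and twice continuously differentiable. It vanishes exactly for $z\ge\kappa_j$, and $\beta_j(\kappa_{j+1})=1$. We define $P_*(\omega)$ to be the solution $p>0$ of the scalar equation

$$B(p\omega)\triangleq\sum_{\text{nodes }t}\beta_{\ell(t)}(p\,\omega(t))=1. \tag{2.4}$$

When $T=[0,1]$ and $\omega$ has Lipschitz constant $L$ and slack $s$, let $J$ be the smallest positive integer such that

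$$2^J\ge\frac{\kappa}{\kappa-1}\,\frac Ls\,(J+1)(J+2). \tag{2.5}$$

For fixed $\kappa$, we have $J=\log_2(L/s)+2\log_2\log_2(L/s)+O(1)$ as $L/s\to\infty$.

**Proposition 2.1:** Let $\omega$ be a profile with slack $s$.

(i) Equation (2.4) has a unique solution, and $1/s\le P_*(\omega)<\kappa/s$. If $T=[0,1]$, then $P_*(\omega)\ge\kappa_{J+2}/s$, and all terms of level greater than $J+1$ vanish at the solution.

(ii) On a neighborhood of $\omega$ in the uniform norm, $P_*$ is a twice continuously differentiable function of the values at finitely many nodes, and

$$P_*'(\omega)h=-P_*(\omega)\frac{\sum_tw_t\,h(t)}{\sum_tw_t\,\omega(t)},\qquad w_t\triangleq-\beta_{\ell(t)}'(P_*(\omega)\,\omega(t))\ge0. \tag{2.6}$$

(iii) $P_*$ is a convex, non-increasing, κ-active barrier.

**Proof:** (i) On a mesh, let $p_0\triangleq1/s$. The term of $B(p_0\omega)$ at a minimizer of $\omega$ is at least 1.

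On $[0,1]$, let $p_0\triangleq\kappa_{J+2}/s$. Some node $t$ of level $J$ lies within $2^{-J}$ of a minimizer of $\omega$. By (2.5),

$$p_0\,\omega(t)\le\kappa_{J+2}+\frac{\kappa L2^{-J}}s\le\kappa_{J+2}+\frac{\kappa-1}{(J+1)(J+2)}=\kappa_{J+1}, \tag{2.7}$$

so again $B(p_0\omega)\ge1$. For $p\ge p_0$ we have $p\omega\ge\kappa_{J+2}$, and the terms of level greater than $J+1$ vanish.

In both cases $B(p\omega)$ is continuous for $p\ge p_0$ and is zero at $p=\kappa/s$. Hence there is a solution in $[p_0,\kappa/s)$. Every positive term is strictly decreasing in $p$, so the solution is unique, and

$$B(p\omega)\le1\quad\text{if and only if}\quad p\ge P_*(\omega). \tag{2.8}$$

(ii) On $[0,1]$ we have $P_*(\omega)s>1$, while $\kappa_j\downarrow1$. Thus, in both cases, only a fixed finite set of nodes contributes to (2.4) near $(P_*(\omega),\omega)$. The derivative of (2.4) with respect to $p$ is $-\sum_tw_t\omega(t)$. This is negative, because some term of (2.4) is positive. The implicit function theorem and the uniqueness in (i) give the result.

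(iii) Parts (i) and (ii) show that $P_*$ is a barrier. If $w_t>0$, then $\omega(t)<\kappa/P_*(\omega)\le\kappa s$, so it is κ-active. By (2.8) it is non-increasing.

Given two profiles, let $m_i\triangleq1/P_*(\omega_i)$. Since $B$ is convex and $B(\omega_i/m_i)=1$, we have $B((\omega_1+\omega_2)/(m_1+m_2))\le1$. By (2.8), $1/P_*$ is superadditive. It is also positively homogeneous, hence concave, and so $P_*$ is convex. ■

**Theorem 2.2:** Suppose that $\omega$ has at most $r$ peaks. Then $w_t>0$ for at most $r$ nodes of each level. Consequently $\mathrm{gc}(P_*,\omega)\le r\,\mathrm{td}(T)$ on a mesh, and $\mathrm{gc}(P_*,\omega)\le r(J+1)$ on $[0,1]$.

**Proof:** Write $p\triangleq P_*(\omega)$. Let $t_1,\dots,t_m$ be nodes of level $j$ with positive weights, and let $c\triangleq\max_i\omega(t_i)$. Then $pc<\kappa_j$. No term of (2.4) exceeds 1, so every node $t$ with $\ell(t)<j$ satisfies

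$$p\,\omega(t)\ge\kappa_{\ell(t)+1}\ge\kappa_j>pc. \tag{2.9}$$

Thus $\{t\mid\omega(t)\le c\}$ contains $t_1,\dots,t_m$ and no node of smaller level. By (R), these $m$ nodes lie in different components, and so $m\le r$. The counts follow from Proposition 2.1. ■

From here through Section 3, let $p(x,\alpha)\triangleq P_*(\alpha-\phi(x,\cdot))$ and $C(\alpha)\triangleq\{x\mid\psi(x)<\alpha\}$. Under Assumption 2.1, $p(\cdot,\alpha)$ is continuously differentiable on $C(\alpha)$. It is convex if all the functions $\phi(\cdot,t)$ are convex. We insert it into the outer iteration of [Pol.1].

**Algorithm 2.1.**

*Data:* $x_{-1},x_0\in\mathbb R^n$, $K>0$, $\kappa>1$, and a summable sequence $\eta_i>0$.

*Step 0:* Set $i=0$.

*Step 1:* Let $\alpha_i$ be the mean of $\psi(x_{i-1})$ and $\psi(x_i)$. If these two values are equal, add $\eta_i$ to $\alpha_i$.

*Step 2:* Find $x_{i+1}\in C(\alpha_i)$ such that $\|\nabla_xp(x_{i+1},\alpha_i)\|\le K$.

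*Step 3:* Increase $i$ by one and return to Step 1. ■

We close this section with three remarks.

(i) Step 2 has a solution. A continuously differentiable function on a nonempty open set, which is bounded below and tends to infinity at the boundary, has arbitrarily small gradients [Hig.1, Lemma 2.2]. No subprocedure for adjusting ε is needed, because (2.4) scales the active set with the slack.

(ii) Given $L$, the value $P_*(\omega)$ on $[0,1]$ is determined by finitely many function values. Let $p_j$ solve (2.4) restricted to levels at most $j$, and let $m_j$ be the least value of $\omega$ at those nodes. If $p_j(m_j-L2^{-j})\ge\kappa_{j+1}$, then all other terms vanish and $p_j=P_*(\omega)$. By (2.5) and Proposition 2.1(i), this test succeeds at $j=J+2$ at the latest. Fewer than $2^{J+2}$ values are used. As in [Hig.1], Step 1 presumes that $\psi(\cdot)$ can be evaluated.

(iii) For several max-functions, we sum (2.4) over all of them and treat each ordinary function as a single node of level 1. The proofs in this section and the next are unchanged, with $r$ the total number of peaks.

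## 3. PROOF OF CONVERGENCE

Convergence does not depend on the number of peaks. We use the following fact [Hig.1, Lemma 3.2]: if $\gamma_{i+1}\le\frac12(\gamma_i+\gamma_{i-1})+\eta_i$ for all $i$, with $\eta_i\ge0$ summable, then $\gamma_i$ either converges or tends to $-\infty$. Recall also that the generalized gradient $\partial\psi(x)$ is the convex hull of $\{\nabla_x\phi(x,t)\mid\phi(x,t)=\psi(x)\}$.

**Theorem 3.1:** Suppose that Assumption 2.1 holds. Then $0\in\partial\psi(\hat x)$ for every accumulation point $\hat x$ of a sequence generated by Algorithm 2.1.

**Proof:** Since $\psi(x_{i+1})<\alpha_i$, the fact above applies to $\gamma_i=\psi(x_i)$. A subsequence converges to $\psi(\hat x)$, so the whole sequence does. Hence $\alpha_i\to\psi(\hat x)$, and $s_i\triangleq\alpha_i-\psi(x_{i+1})\to0$.

Let $\omega$ be the profile of $(x_{i+1},\alpha_i)$, and let $\mu_t\triangleq w_t/\sum_{t'}w_{t'}$. By (2.6),

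$$\nabla_xp(x_{i+1},\alpha_i)=\frac{P_*(\omega)}{\sum_t\mu_t\omega(t)}\sum_t\mu_t\nabla_x\phi(x_{i+1},t). \tag{3.1}$$

We have $P_*(\omega)\ge1/s_i$, and $\omega(t)\le\kappa s_i$ whenever $\mu_t>0$. Step 2 therefore gives

$$\Big\|\sum_t\mu_t\nabla_x\phi(x_{i+1},t)\Big\|\le\kappa Ks_i^2, \tag{3.2}$$

and $\phi(x_{i+1},t)\ge\psi(x_{i+1})-(\kappa-1)s_i$ whenever $\mu_t>0$.

By Carathéodory's theorem, the vector in (3.2) is a convex combination of at most $n+1$ of these gradients. Pass to a subsequence along which $x_{i+1}\to\hat x$ and the $n+1$ points and coefficients converge. The limit points maximize $\phi(\hat x,\cdot)$, and the limiting convex combination is zero. ■

## 4. LOWER BOUNDS

In this section $P$ is an arbitrary barrier. Until Theorem 4.5, $T$ is a mesh.

Let $\mathcal C=(C_1,\dots,C_r)$ be disjoint, nonempty, connected subsets of $T$, which we call *plateaus*. Let $Y(\mathcal C)$ be the space of functions on $T$ that are constant on each plateau. Let $X(\mathcal C)$ be the set of profiles in $Y(\mathcal C)$ for which every point outside the plateaus has a neighbor with a strictly smaller value.

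The set $X(\mathcal C)$ is open in $Y(\mathcal C)$. For all $c,\gamma>0$ it contains the profile

$$t\mapsto c+\gamma\,\mathrm{dist}(t,\,C_1\cup\dots\cup C_r), \tag{4.1}$$

where dist is the graph distance. A point $t$ is *free* if its indicator function $e_t$ belongs to $Y(\mathcal C)$, that is, if $t$ lies in no plateau with more than one point.

**Lemma 4.1:** Let $\omega\in X(\mathcal C)$.

(i) Every hill of $\omega$ contains a plateau. Hence $\omega$ has at most $r$ peaks.

(ii) If $\mathcal C'$ is obtained by replacing $C_i$ with a nonempty connected subset $C_i'$, then $X(\mathcal C')$ contains profiles arbitrarily close to $\omega$.

**Proof:** (i) A minimizer of $\omega$ over a hill has no neighbor with a smaller value, so it lies in a plateau. The plateau is connected and $\omega$ is constant on it, so the hill contains all of it.

(ii) For $t\in C_i$, add to $\omega(t)$ a small positive multiple of the distance from $t$ to $C_i'$ within $C_i$. Each point of $C_i\setminus C_i'$ acquires a neighbor with a smaller value, and the existing strict inequalities persist. ■

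The next lemma forces the barrier to use a point of a chosen plateau without giving up any free point that it already uses.

**Lemma 4.2:** Let $\omega\in X(\mathcal C)$, let $S$ be a set of free points with $\partial_tP(\omega)\ne0$ for all $t\in S$, and let $e$ be the indicator function of a plateau $C_i$. Then there is a $\lambda^*\ge0$ with the following property. Arbitrarily close to $\omega-\lambda^*e$ there are profiles $\omega'\in X(\mathcal C)$ such that $\partial_tP(\omega')\ne0$ for all $t\in S$ and for at least one $t\in C_i$.

**Proof:** Let $c$ be the value of $\omega$ on $C_i$. For $0\le\lambda<c$, the profile $\omega_\lambda\triangleq\omega-\lambda e$ belongs to $X(\mathcal C)$. Let $Z$ be the closure, in $X(\mathcal C)$, of the set

$$\{\xi\in X(\mathcal C)\mid P'(\xi)e\ne0\}. \tag{4.2}$$

Since $P(\omega_\lambda)\to\infty$ as $\lambda\uparrow c$, some $\omega_\lambda$ lies in $Z$. Let $\lambda^*$ be the smallest such $\lambda$. We claim that

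$$\partial_tP(\omega_{\lambda^*})=\partial_tP(\omega)\quad\text{for all }t\in S. \tag{4.3}$$

This is trivial if $\lambda^*=0$. Otherwise, fix $\lambda\in[0,\lambda^*)$ and $t\in S$. The segment from $\omega$ to $\omega_\lambda$ is a compact subset of $X(\mathcal C)\setminus Z$, which is open in $Y(\mathcal C)$. Because $e_t\in Y(\mathcal C)$, the translate of this segment by $\theta e_t$ also lies in $X(\mathcal C)\setminus Z$ for small $|\theta|$. The derivative of $P$ along each such translate is zero, so

$$P(\omega_\lambda+\theta e_t)=P(\omega+\theta e_t). \tag{4.4}$$

Differentiating at $\theta=0$ and letting $\lambda\uparrow\lambda^*$ gives (4.3).

Now take $\omega'$ in the set (4.2), as close to $\omega_{\lambda^*}$ as desired. By (4.3) and continuity, $\partial_tP(\omega')\ne0$ for $t\in S$. Finally, $\sum_{t\in C_i}\partial_tP(\omega')=P'(\omega')e\ne0$. ■

Define the best worst-case count by

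$$\Gamma_r(T)\triangleq\min_{\text{barriers }P}\ \max\{\mathrm{gc}(P,\omega)\mid\omega\text{ has at most }r\text{ peaks}\}. \tag{4.5}$$

**Theorem 4.3:** Let $T$ be a mesh, and let $C_1,\dots,C_r$ be disjoint, nonempty, connected subsets of $T$. For every barrier $P$ there is a nonempty open set of profiles, each with at most $r$ peaks, on which

$$\mathrm{gc}(P,\omega)\ge\mathrm{td}(C_1)+\dots+\mathrm{td}(C_r). \tag{4.6}$$

In particular, $\Gamma_1(T)=\mathrm{td}(T)$, and $P_*$ attains this value for every $\kappa>1$.

**Proof:** We maintain plateaus $\mathcal C$, a profile $\omega\in X(\mathcal C)$, and a set $S$ of *marked* free points at which $\partial_tP(\omega)\ne0$. Initially $\omega$ is given by (4.1) and $S$ is empty. We treat the plateaus in turn. The plateau being treated contains no marked point.

Apply Lemma 4.2 to the current plateau $C_i$. This gives a new profile and a point $v\in C_i$ with nonzero partial derivative, which we mark. If $C_i=\{v\}$, then $v$ is free and we pass to the next plateau.

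Otherwise, by (2.2), some component $C_i'$ of $C_i\setminus\{v\}$ has $\mathrm{td}(C_i')\ge\mathrm{td}(C_i)-1$. Replace $C_i$ by $C_i'$, so that $v$ becomes free. Perturb the profile as in Lemma 4.1(ii), by so little that the marked partial derivatives stay nonzero. Then repeat with the smaller plateau.

Each replacement lowers the tree-depth of the plateau by at most one, and the last mark is made when the tree-depth is one. Hence at least $\mathrm{td}(C_i)$ points of the original $C_i$ are marked. At the end all plateaus are single points, so $X(\mathcal C)$ is open in $\mathbb R^T$. Lemma 4.1(i) and continuity give the required open set.

Taking $r=1$ and $C_1=T$ gives $\Gamma_1(T)\ge\mathrm{td}(T)$. Theorem 2.2 gives the reverse inequality. ■

**Corollary 4.4:** (i) If $T$ is a path with $N$ points and $1\le r\le N$, then $\Gamma_1(T)=\lceil\log_2(N+1)\rceil$ and

$$r\log_2(N/r)\le\Gamma_r(T)\le r\log_2(N/r)+2r. \tag{4.7}$$

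(ii) If $T$ is the nearest-neighbor grid $\{1,\dots,N\}^k$ with $k\ge2$, then

$$\frac{N^{k-1}}{2k}\le\Gamma_1(T)\le2kN^{k-1}. \tag{4.8}$$

**Proof:** (i) The value of $\Gamma_1(T)$ is the tree-depth of the path. For (4.7), divide the path into $r$ subpaths with at least $\lfloor N/r\rfloor$ points each. Each has tree-depth at least $\log_2(N/r)$, so (4.6) gives the lower bound.

The path has $D\triangleq\lfloor\log_2N\rfloor+1$ levels, and at most $2^{j-1}$ nodes of level $j$. Write $r=2^{a+\theta}$, with $a$ an integer and $0\le\theta<1$. By Theorem 2.2, the count of $P_*$ is at most

$$\sum_{j=1}^D\min\{r,2^{j-1}\}\le2^{a+1}+r(D-1-a)\le r\left[\log_2(N/r)+\theta+2^{1-\theta}\right]. \tag{4.9}$$

The function $\theta+2^{1-\theta}$ is convex and equals 2 at both ends of $[0,1]$, which gives the upper bound.

(ii) We include the standard estimates of $\mathrm{td}(T)$. In a box with sides at most $N$, the $k$ middle hyperplanes contain at most $kN^{k-1}$ points. Deleting them leaves boxes with sides at most $N/2$. By induction, the tree-depth is at most $kN^{k-1}+2k(N/2)^{k-1}\le2kN^{k-1}$.

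For the lower bound, as long as some component has more than $N^k/2$ points, delete from it a point attaining the minimum in (2.2). At most $\mathrm{td}(T)$ points are deleted. Join each of the $N^{2k}$ ordered pairs of grid points by the path that corrects the coordinates in order. At least half of these paths meet a deleted point, and each point lies on at most $kN^{k+1}$ of them. Hence $\mathrm{td}(T)\,kN^{k+1}\ge N^{2k}/2$. ■

Continuity of the weights would not by itself give these bounds. For a single-peaked profile on the path $\{1,\dots,N\}$, let $\bar t$ be the mean of the points under the weights $(\kappa s-\omega(t))_+$. The weights $(1-|t-\bar t|)_+$ depend continuously on $\omega$, sum to one, and are supported on at most two active points. The logarithm arises because the weights of a barrier must form a gradient field, which is what (4.4) uses.

We now return to the semi-infinite problem. Let $\mathbf 1$ be the constant function with value one. Since $P(c\mathbf 1)\to\infty$ as $c\downarrow0$, there are arbitrarily small $c>0$ with $P'(c\mathbf 1)\mathbf 1\ne0$.

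**Theorem 4.5:** Let $P$ be a barrier on $[0,1]$, let $r\ge1$ and $L>0$, and let $0<c\le L/(8r)$ satisfy $P'(c\mathbf 1)\mathbf 1\ne0$. Then there is a profile $\omega<2c$, with Lipschitz constant at most $L$ and at most $r$ peaks, such that

$$\mathrm{gc}(P,\omega)\ge r\log_2\frac L{12rc}. \tag{4.10}$$

If $P$ is κ-active, the same profile satisfies

$$\mathrm{gc}(P,\omega)\ge r\log_2\frac L{24\kappa r\,s(\omega)}. \tag{4.11}$$

**Proof:** Let $M\triangleq\lfloor L/(2c)\rfloor$. Identify functions on the path $\{0,1/M,\dots,1\}$ with their piecewise linear interpolants. Then $P$ restricts to a barrier on this path. Its partial derivatives are $\partial_vP(\omega)=P'(\omega)h_v$, where $h_v$ is the hat function at $v$. An interpolant with values in $(0,2c)$ has Lipschitz constant at most $2cM\le L$. Lemma 4.1(i) holds for interpolants as well, since the minimum over a hill is attained at a mesh point.

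The hat functions sum to $\mathbf 1$, so $\partial_{v_0}P(c\mathbf 1)\ne0$ for some $v_0$. One side of $v_0$ contains at least $M/2$ mesh points. On that side, moving away from $v_0$, take $r$ consecutive blocks of $\lfloor L/(4rc)\rfloor\ge2$ points each, and remove the first point of each block. The remaining sets are our initial plateaus. Each has $m\geq 1$ points, where $m+3\ge L/(4rc)$. Start from (4.1), with $\gamma$ so small that $\partial_{v_0}P$ remains nonzero, and mark $v_0$.

We follow the proof of Theorem 4.3, with one change. After marking $v$ in a plateau, we delete $v$ *and its neighbors* from the plateau, and keep a longest remaining subpath. If nothing remains, we shrink the plateau to $\{v\}$ and pass to the next one.

A plateau with $m_1$ points is thus succeeded by one with $m_2$ points, where $m_2+3\ge(m_1+3)/2$. Nothing remains only if the plateau had at most three points. If $q$ points are marked in an initial plateau, it follows that $6\ge(m+3)/2^{q-1}$, and hence

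$$q\ge\log_2\frac{m+3}3\ge\log_2\frac L{12rc}. \tag{4.12}$$

The construction lowers plateaus and otherwise makes only a bounded number of arbitrarily small perturbations. We can therefore keep all values below $2c$, and all values at mesh points outside the initial plateaus above $c/2$.

No two marked points are neighbors, so the sets $\{t\mid h_v(t)>0\}$ for marked $v$ are disjoint. Since $P'(\omega)h_v\ne0$, every carrier meets each of them. This proves (4.10).

The point $v_0$ and its neighbors lie outside the initial plateaus, so $\omega>c/2$ wherever $h_{v_0}>0$. If $P$ is κ-active, the carrier $\{t\mid\omega(t)\le\kappa s(\omega)\}$ meets this set. Hence $c<2\kappa s(\omega)$, and (4.11) follows. ■

By (4.10), every barrier on $[0,1]$ has an unbounded count on single-peaked profiles with a fixed Lipschitz constant. Now fix $r$, $L$ and $\kappa$. By (4.11), every κ-active barrier satisfies

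$$\limsup_{s(\omega)\to0}\ \frac{\mathrm{gc}(P,\omega)}{\log_2(1/s(\omega))}\ge r, \tag{4.13}$$

where $\omega$ ranges over the profiles with Lipschitz constant at most $L$ and at most $r$ peaks. By Theorem 2.2, equality holds for $P_*$.

## 5. CONDITIONING

A small gradient count would be of little use if it required very large curvature. We show that on a path it does not. We use approximations of the maximum for this purpose, because their optimal curvature is known up to a constant factor.

Let $T$ be a path with $N\ge2$ points, and let $D\triangleq\lceil\log_2(N+1)\rceil$. We say that $u\in\mathbb R^N$ has at most $r$ peaks if the profile $e^{-u}$ does. If $F$ is continuously differentiable and $F(u)-\max_tu_t$ is bounded, then $F(-\log\omega)$ is a barrier. Hence the lower bounds of Corollary 4.4(i) apply to the number of nonzero entries of $\nabla F(u)$.

By the *curvature* of $F$ we mean the Lipschitz constant of $\nabla F$ from the $\ell_\infty$ norm to the $\ell_1$ norm. The log-sum-exp function achieves error $\delta$ with curvature at most $(\ln N)/\delta$, and uses all $N$ gradients. Every convex function within $\delta$ of the maximum has curvature at least $(0.4-o(1))(\ln N)/\delta$ [Sam.1, Theorem 1.1].

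**Theorem 5.1:** For each $\delta>0$ there is a convex, non-decreasing, twice continuously differentiable function $F_\delta:\mathbb R^N\to\mathbb R$ such that:

(i) $\max_tu_t-\delta\le F_\delta(u)\le\max_tu_t$ for all $u$.

(ii) The curvature of $F_\delta$ is at most $39D/\delta$.

(iii) If $u$ has a single peak, $\nabla F_\delta(u)$ has at most $D$ nonzero entries. If $u$ has at most $r\le N$ peaks, it has at most $r\log_2(N/r)+2r$.

**Proof:** We combine log-sum-exp with nested smooth maxima of two variables, in the manner of [Zan.1]. The levels arrange the path into a binary tree. Each node $v$ is the middle point of a subpath $I_v$, and the points adjacent to $I_v$ are ancestors of $v$. Let $v^-$ be the parent of $v$. Define

$$g(z)\triangleq\begin{cases}0&z\le0,\\ z^3-z^4/2&0\le z\le1,\\ z-1/2&z\ge1.\end{cases} \tag{5.1}$$

This function is twice continuously differentiable, with $0\le g'\le1$, $0\le g''\le3/2$ and $(z-\frac12)_+\le g(z)\le z_+$. Moreover,

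$$(1-g'(z))\,e^{g(z)}\le1. \tag{5.2}$$

Outside $[0,1]$ this is clear. On $[0,1]$ it follows from $g(z)\le zg'(z)\le g'(z)$ and $(1-a)e^a\le1$.

Let $y_v\triangleq u_v-\ell(v)/2$. Set $R_v\triangleq y_v$ at the root, and define the other $R_v$ and the function $F$ by

$$R_v\triangleq R_{v^-}+g(y_v-R_{v^-}),\qquad F(u)\triangleq\ln\sum_v4^{-\ell(v)}e^{R_v}. \tag{5.3}$$

The map $(R,y)\mapsto R+g(y-R)$ is convex and non-decreasing in both arguments, so $F$ is convex and non-decreasing. We take $F_\delta(u)\triangleq\frac{\delta}{3D}F\left(\frac{3D}{\delta}u\right)$.

(i) The bounds on $g$ give $y_v-\frac12\le R_v\le\max_tu_t$. Since $\sum_v4^{-\ell(v)}\le1$, we have $F(u)\le\max_tu_t$. Keeping only the term at a maximizer gives

$$F(u)\ge\max_tu_t-\tfrac12(D+1)-D\ln4\ge\max_tu_t-3D. \tag{5.4}$$

(ii) Let dots denote derivatives in a direction $h$ with $\|h\|_\infty\le1$. Write $g_v'$ and $g_v''$ for the derivatives of $g$ at $y_v-R_{v^-}$. Since $\dot R_v=(1-g_v')\dot R_{v^-}+g_v'h_v$, we have $|\dot R_v|\le1$. At the root $\ddot R_v=0$, and at the other nodes

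$$0\le\ddot R_v=(1-g_v')\ddot R_{v^-}+g_v''\,(h_v-\dot R_{v^-})^2\le(1-g_v')\ddot R_{v^-}+6. \tag{5.5}$$

The numbers $\pi_v\triangleq4^{-\ell(v)}e^{R_v-F}$ sum to one. By (5.2), $\pi_v(1-g_v')\le\pi_{v^-}/4$. Each node has at most two children, so (5.5) shows that $\Sigma\triangleq\sum_v\pi_v\ddot R_v$ satisfies $\Sigma\le\Sigma/2+6$. Hence $\Sigma\le12$, and

$$\ddot F=\Sigma+\sum_v\pi_v\dot R_v^2-\Big(\sum_v\pi_v\dot R_v\Big)^2\le13. \tag{5.6}$$

The Hessian is positive semidefinite, so the Cauchy–Schwarz inequality bounds its norm from $\ell_\infty$ to $\ell_1$ by 13. Rescaling gives (ii).

(iii) Suppose that $v$ is not the root and $\partial_vF(u)\ne0$. Then $g_v'>0$, so for every proper ancestor $a$ of $v$,

$$y_v>R_{v^-}\ge R_a\ge y_a-\tfrac12. \tag{5.7}$$

Since $\ell(v)\ge\ell(a)+1$, this gives $u_v>u_a$. The component of $\{t\mid u_t\ge u_v\}$ containing $v$ is therefore a hill inside $I_v$. The subpaths $I_v$ of one level are disjoint, so there are at most $r$ such nodes on each level. The counts follow as in (4.9). ■

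Thus, on a discretized interval with a bounded number of peaks, $F_\delta$ can replace log-sum-exp at the price of a constant factor in curvature. The number of gradients per evaluation falls from $N$ to $O(\log N)$.

## 6. CONCLUSION

We have found how far the ε-active technique of [Hig.1] can reduce the number of gradients per evaluation. On a mesh, with a single peak, the worst-case count can be reduced to the tree-depth and no further. On $[0,1]$, with Lipschitz data and ε proportional to the slack, the best asymptotic cost is one more gradient per peak for each halving of the slack. Both limits are attained by a convex barrier for which the method of centers retains its convergence theorem.

The lower bounds concern the exact gradient at a worst-case profile. They do not assert that every run meets such a profile, and they do not cover methods that approximate the gradient or reuse gradients from earlier iterations. Our constructions do not aim to save function evaluations, and the curvature bound is proved for $F_\delta$, not for $P_*$. We have not carried out numerical experiments.

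## 7. REFERENCES

[Don.1] L. Dong, B. Yu and Y. Xiao, "A Spline Smoothing Newton Method for Semi-Infinite Minimax Problems", *Journal of Applied Mathematics*, Article 852074, 2014.

[Epa.1] A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis, "Optimal Approximation-Smoothness Tradeoffs for Soft-Max Functions", arXiv:2010.11450, 2020.

[Eve.1] G. Even and S. Smorodinsky, "Hitting Sets Online and Unique-Max Coloring", *Discrete Applied Mathematics*, Vol. 178, pp. 71-82, 2014.

[Geo.1] A. George, "Nested Dissection of a Regular Finite Element Mesh", *SIAM Journal on Numerical Analysis*, Vol. 10, pp. 345-363, 1973.

[Gon.1] C. Gonzaga, E. Polak and R. Trahan, "An Improved Algorithm for Optimization Problems with Functional Inequality Constraints", *IEEE Transactions on Automatic Control*, Vol. AC-25, pp. 49-54, 1980.

[Haj.1] P. Hájek, "Smooth Norms That Depend Locally on Finitely Many Coordinates", *Proceedings of the American Mathematical Society*, Vol. 123, pp. 3817-3821, 1995.

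[Hig.1] J. E. Higgins and E. Polak, "An ε-Active Barrier Function Method for Solving Minimax Problems", *University of California, Berkeley, Electronics Research Laboratory*, Memo. No. UCB/ERL M89/94, 1989.

[Lle.1] D. C. Llewellyn, C. Tovey and M. Trick, "Local Optimization on Graphs", *Discrete Applied Mathematics*, Vol. 23, pp. 157-178, 1989.

[Mar.1] A. F. T. Martins and R. F. Astudillo, "From Softmax to Sparsemax: A Sparse Model of Attention and Multi-Label Classification", *Proceedings of the 33rd International Conference on Machine Learning*, 2016.

[Nes.1] J. Nešetřil and P. Ossona de Mendez, "Tree-Depth, Subgraph Coloring and Homomorphism Bounds", *European Journal of Combinatorics*, Vol. 27, pp. 1022-1041, 2006.

[Pol.1] E. Polak, J. E. Higgins and D. Q. Mayne, "A Barrier Function Method for Minimax Problems", *Mathematical Programming*, Vol. 54, pp. 155-176, 1992.

[Pol.2] E. Polak, R. S. Womersley and H. X. Yin, "An Algorithm Based on Active Sets and Smoothing for Discretized Semi-Infinite Minimax Problems", *Journal of Optimization Theory and Applications*, Vol. 138, pp. 311-328, 2008.

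[Sam.1] T. Samakhoana and B. Grimmer, "An Elementary Proof of the Near Optimality of LogSumExp Smoothing", arXiv:2512.10825, 2025.

[Zan.1] I. Zang, "A Smoothing-Out Technique for Min-Max Optimization", *Mathematical Programming*, Vol. 19, pp. 61-77, 1980.

[Zho.1] J. L. Zhou and A. L. Tits, "An SQP Algorithm for Finely Discretized Continuous Minimax Problems and Other Minimax Problems with Many Objective Functions", *SIAM Journal on Optimization*, Vol. 6, pp. 461-487, 1996.
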